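# The Cost of Equivariant Strong Lottery Tickets in the Fourier Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant Strong Lottery Ticket Hypothesis (SLTH) of Ferbach et al. (2023) states that a random $G$-equivariant network with logarithmic overparametrization can be pruned to approximate any equivariant target. Pruning deletes coefficients in an equivariant basis, and the proof assumes that this basis contains the identity. The Fourier basis does not. We determine how much this costs for two-layer networks on a finite abelian group $G$.

Let $N_o$ be the odd part of $|G|$. Up to logarithmic factors, the optimal number of hidden channels at tolerance $\epsilon$ lies between $\min(N_o,\epsilon^{-1/2})$ and $\min(N_o,\epsilon^{-2})$. Both exponents are sharp: the first for almost all cyclic groups, the second for $\mathbb Z_3^d$. In particular, polylogarithmic overparametrization suffices at all tolerances exactly when $N_o$ is polylogarithmic in $|G|$. The required width can therefore change exponentially when one basis element is replaced, or when one point is added to a periodic grid. The lower bounds allow arbitrary masks and already hold when the target is the identity.

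## 1 Introduction

A large random network contains subnetworks that perform well without training (Ramanujan et al., 2020). Malach et al. (2020) proved this for dense networks with width polynomial in $1/\epsilon$. Pensia et al. (2020) and Orseau et al. (2020) reduced the overhead to a logarithm. The logarithmic rate was then extended to CNNs (da Cunha et al., 2022; Burkholz, 2022) and to general equivariant networks (Ferbach et al., 2023).

In the equivariant setting, a mask acts on the coefficients of a layer in a chosen basis of equivariant maps. Two bases describe the same functions with the same number of parameters, but they give different subnetworks. Ferbach et al. require the identity to be a basis element, and observe that it can always be inserted. Their experiments show little difference between two bases.

However, convolutions are often parametrized by their Fourier coefficients (Rippel et al., 2015; Li et al., 2021). There the identity is spread over all frequencies, and each frequency has its own random weight. This leads to our question: how much overparametrization is needed to win the lottery by pruning in the frequency domain?

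**Present Work.** The answer depends on the arithmetic of the group.

- We prove the SLTH in the Fourier basis of every finite abelian group (Theorem 1). The main tool is an inequality showing that the ReLU acts linearly on certain frequency bands, up to an error quadratic in the bandwidth (Lemma 1).
- We prove that every group needs about $\min(N_o,\epsilon^{-1/2})$ channels (Theorem 2). This is tight for almost all cyclic groups (Corollary 2).
- We prove that $\mathbb Z_3^d$ needs about $\min(|G|,\epsilon^{-2})$ channels (Theorem 3). By Theorem 1, no abelian group has a worse exponent.

For example, take $\epsilon=4^{-k}$. In the spatial basis, $O(k)$ channels suffice on both $\mathbb Z_{2^k}$ and $\mathbb Z_{2^k+1}$. In the Fourier basis, $O(k^2)$ channels suffice on the first group, while the second needs $\Omega(2^k/k^{9/8})$.

## 2 Background and Related Work

**Notation and Convention.** $G$ is a finite abelian group of order $N$, written additively. Its character group is $\widehat G$, and $N_o$ is the largest odd divisor of $N$. We write $D_G(K)$ for the number of characters whose order is odd and at most $K$.

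A channel is a function $x:G\to\mathbb R$. We set $\langle x,y\rangle=\mathbb E_g\,x(g)y(g)$ and $\hat x(\chi)=\mathbb E_g\,x(g)\overline{\chi(g)}$, where averages are uniform. A stack of channels has norm $\|x\|^2=\sum_p\|x_p\|^2$. The absolute value and the ReLU $\sigma(x)=(x+|x|)/2$ act pointwise. We take $\epsilon,\delta\in(0,\frac12]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Equivariance and the Fourier Basis.** The equivariant linear maps between two channels are the multipliers $\widehat{Wx}=w\hat x$ with $w(\bar\chi)=\overline{w(\chi)}$. Let $\Gamma$ contain one character from each pair $\{\chi,\bar\chi\}$. The *Fourier basis* has the following elements at each frequency $\chi\in\Gamma$:

- $P_\chi$, whose multiplier is $1$ on $\{\chi,\bar\chi\}$ and $0$ elsewhere;
- $J_\chi$, when $\chi\ne\bar\chi$, whose multiplier is $i$ at $\chi$, $-i$ at $\bar\chi$, and $0$ elsewhere.

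The coefficients of $W$ are thus the real and imaginary parts of $w$. The *spatial basis* consists of the $N$ translations. In both bases, every element has operator norm one, and every map of norm at most one has coefficients in $[-1,1]$. For $S\subset\Gamma$ we write $P_S=\sum_{\chi\in S}P_\chi$.

**Related Work on Strong Lottery Tickets.** The bounds of Pensia et al. and Ferbach et al. rest on the random subset sum theorem of Lueker (1998). Their matching lower bounds count masks and are logarithmic in $1/\epsilon$. Natale et al. (2024) add sparsity guarantees to both constructions. Ferré et al. (2026) prove a lower bound of order $1/\epsilon$ for dense two-layer networks in which only whole neurons may be removed. They do so by tracking ReLU breakpoints. Our polynomial lower bounds also exploit breakpoints, but allow every parameter to be pruned separately. Wimmer et al. (2022) study the effect of the filter basis on pruning empirically.

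**Related Work on the ReLU in the Frequency Domain.** Franzen and Wand (2021) study the harmonics that nonlinearities create in steerable CNNs. Gibson et al. (2024) determine which irreducible representations of a cyclic group interact under the ReLU, and their answer depends on the parity of the order. The exact case $\eta=0$ of our Lemma 1 is the classical fact that the absolute value of an antiperiodic signal has only even harmonics. Our proof for $\eta>0$ uses a discrete inequality in the style of Kato (1972).

## 3 SLT in the Fourier Basis

**Challenges in Adapting Proof Techniques.** Ferbach et al. prune the first layer so that each hidden channel carries a scalar multiple of an input channel. Positive and negative multiples then cancel each other's nonlinearity. In the Fourier basis, two channels that retain several frequencies are almost surely not proportional. One can treat each frequency separately, but this multiplies the width by about $N$.

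Symmetry offers a second kind of cancellation, between different pixels of the *same* channel. An upper bound should exploit it, and a lower bound must control it. Counting masks cannot do so, because the count does not depend on the basis.

**Overparameterized Network Shape.** We use the model of Ferbach et al. A target $f\in\mathcal F$ is a bias-free equivariant ReLU network of depth $l$. It has $n_0,\dots,n_l$ channels, and its layers have operator norm at most one. The random network replaces layer $i$ by two layers separated by $\tilde n_i$ hidden ReLU channels. All coefficients in the Fourier basis are independent and uniform on $[-1,1]$. A mask sets any subset of them to zero.

With one input channel, one output channel and $m$ hidden channels, a pruned network is

$$h(x)=\sum_{q=1}^m U_q\sigma(W_qx)=\frac12\sum_qU_qW_qx+\frac12h_{\rm ev}(x),\qquad h_{\rm ev}(x)=\sum_qU_q|W_qx|. \tag{1}$$

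The multipliers $u_q,w_q$ of $U_q,W_q$ have modulus at most $\sqrt2$. We say that $h$ *$\epsilon$-approximates* $f$ if $\|h(x)-f(x)\|\le\epsilon$ whenever $\|x\|\le1$.

Let $m^*(G,\epsilon)$ be the least $m$ such that, with probability at least $\frac12$, every equivariant linear map of norm at most one is $\epsilon$-approximated by some pruning of the form (1). In the spatial basis the corresponding width is $O(\log(N/\epsilon))$, by Lemma 1 of Ferbach et al. That lemma also gives this width for the Fourier basis with a single element $P_\chi$ replaced by the identity.

### 3.1 Theoretical Results

For $t\in G$ and $\eta\ge0$, define the *band*

$$S(t,\eta)=\{\chi\in\widehat G:\ |1+\chi(t)|\le\eta\}.$$

A signal with spectrum in this band nearly changes sign under translation by $t$.

> **Lemma 1.** If $y,v:G\to\mathbb R$ have spectrum in $S(t,\eta)$, then
> $$|\langle|y|,v\rangle|\le\eta^2\|y\|\|v\|.$$

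So if both layers are pruned to the same band, the ReLU between them multiplies by $\frac12$, up to an error of order $\eta^2$. Define

$$\Pi_G(s)=\min\Big\{N_o+\log_2N,\quad s^{-1/2}+D_G(2\pi s^{-1/2}),\quad s^{-2}\Big\}.$$

> **Theorem 1.** Let $L_i=\log\frac{n_in_{i+1}Nl}{\min(\epsilon,\delta)}$, and suppose that for every layer
> $$\tilde n_i\ \ge\ Cn_iL_i\cdot\Pi_G\Big(\frac{\epsilon}{Cl\,n_in_{i+1}L_i}\Big).$$
> Then, with probability at least $1-\delta$, every $f\in\mathcal F$ is $\epsilon$-approximated by some pruning of the random network.

*Proof sketch.* Each term of $\Pi_G$ comes from one construction.

1. Characters of even order are covered by bands with $\eta=0$. The others receive channels of their own.
2. Bands with $\eta=\sqrt s$ cover all characters except those of small odd order.
3. Hidden channels are paired, and a frequency is kept only where the pair has nearly opposite weights in both layers. Waiting for such coincidences is the approach of Malach et al.

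In each case, the target coefficients are then obtained by subset sums. The proofs of Lemma 1 and Theorem 1 are in Appendix B. ∎

### 3.2 Lower Bound on the Overparametrization

> **Theorem 2.** Let $G$ be any finite abelian group, and suppose that
> $$m\le c\,\min\Big\{\frac{N_o}{\log(2N_o)},\ \frac{\epsilon^{-1/2}}{\log^{9/8}(1/\epsilon)}\Big\}.$$
> Then, with probability at least $0.9$, no pruning of the form (1) $\epsilon$-approximates the identity.

*Proof sketch.* We reduce to groups of odd order. Most of the linear part of (1) must come from channels that retain a fraction $\Omega(1/m)$ of the frequencies. Randomness keeps such a channel at angle $\Omega(1/m)$ from all translates of the other channels. Odd order limits cancellation with its own translates.

We then feed in Gaussian noise and expand $h_{\rm ev}$ in Hermite polynomials. Beyond degree roughly $m^2$, these channels are almost orthogonal to all others. Those degrees carry a fraction roughly $m^{-3}$ of the energy of $|\cdot|$, and the channels have total weight $\Omega(1/m)$. Hence $\epsilon^2$ is at least about $m^{-4}$. The full proof is in Appendix C. ∎

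The same bound holds with any number of input and output channels, by restricting to one of each.

> **Corollary 1.** Up to factors polynomial in $\log(N/\epsilon)$,
> $$\min(N_o,\epsilon^{-1/2})\ \le\ m^*(G,\epsilon)\ \le\ \min(N_o,\epsilon^{-2}).$$
> A family of finite abelian groups satisfies $m^*(G,\epsilon)\le\operatorname{polylog}(N/\epsilon)$ for all $\epsilon$ if and only if $N_o\le\operatorname{polylog}(N)$.

*Proof.* Combine Theorems 1 and 2. For the "only if" direction, take $\epsilon=1/(2N^2)$. ∎

## 4 SLT for Specific Choices of $G$

We now show that both ends of Corollary 1 are attained.

| Group | Spatial basis (upper bound) | Fourier basis (upper and lower bound) |
|---|---|---|
| $\mathbb Z_{2^k}^d$ | $1$ | $1$ |
| $\mathbb Z_N$, for almost all $N$ | $1$ | $\min(N_o,\epsilon^{-1/2})$ |
| $\mathbb Z_p^d$, $p$ a large prime | $1$ | $\epsilon^{-1/2}$ |
| $\mathbb Z_3^d$ | $1$ | $\min(N,\epsilon^{-2})^{1-o(1)}$ |

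*Table 1: Number of hidden channels, omitting factors polynomial in $\log(N/\epsilon)$. The spatial column is due to Ferbach et al.*

### 4.1 A Case Study with Dyadic Grids

If $N$ is a power of two, then $N_o=1$. Theorem 1 holds with $\tilde n_i=O(n_iL_i\log(2N))$, which is within a factor $O(\log(2N))$ of the spatial bound of Ferbach et al. Every nonconstant frequency lies in a band with $\eta=0$, where the pruned network is exactly linear.

### 4.2 SLT for Cyclic Groups and Prime Grids

> **Corollary 2.** Up to factors polynomial in $\log(N/\epsilon)$, we have $m^*(G,\epsilon)=\min(N_o,\epsilon^{-1/2})$ in each of the following cases:
> 1. $G=\mathbb Z_N$ and $N_o$ is a prime power.
> 2. $G=\mathbb Z_N$ and $N$ has at most $\log^2N$ divisors. This holds for a set of integers of density one.
> 3. $G=\mathbb Z_p^d$ and $p\ge C\sqrt{\log(N/\epsilon)/\epsilon}$ is prime.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, use the first two terms of $\Pi_G$. For a cyclic group,

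$$D_G(K)=\sum_{k\mid N_o,\ k\le K}\varphi(k),$$

where $\varphi$ is Euler's function. This is at most $K$ in case 1 and at most $K\log^2N$ in case 2. The integers up to $X$ have $O(\log X)$ divisors on average, so the density claim follows from Markov's inequality. In case 3, $D_G(K)=1$ for $1\le K<p$. ∎

### 4.3 SLT for $\mathbb Z_3^d$

On $\mathbb Z_3^d$, every band with $\eta<1$ is empty. In this case dedicated channels and pairing are essentially optimal.

> **Theorem 3.** Let $G=\mathbb Z_3^d$ with $d\ge1$, and let $R=\min(N,\epsilon^{-2})$. If $m\le R\,e^{-C\sqrt{\log R}}$, then with probability at least $0.9$ no pruning of the form (1) $\epsilon$-approximates the identity.

*Proof sketch.* Restrict the network to about $\sqrt{\log R}$ independent frequencies served by one channel. That channel's breakpoint must be cancelled. This forces coincidences in both layers, or among three channels in the first layer. For weights of order one, either event has probability about $\epsilon^2$ per frequency. Smaller weights are easier to hide, but contribute proportionally less. Each channel can therefore supply only about an $\epsilon^2$ fraction of the identity. The full proof is in Appendix D. ∎

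## 5 Discussion

The cost of an equivariant lottery ticket depends on the basis as well as on the class of functions. For a fixed abelian group, the Fourier basis still gives width logarithmic in $1/\epsilon$ as $\epsilon\to0$. However, the overhead first grows polynomially in $1/\epsilon$, until it reaches roughly the odd part of $|G|$.

Our lower bounds concern the two-layer, bias-free block of Ferbach et al., with basis elements of norm one. They do not cover biases, skip connections or additional depth, all of which are present in practical Fourier neural operators. They also do not grow with the number of input channels.

We have determined the extreme exponents, but not the rate for every abelian group. For instance, $\mathbb Z_p^2$ with $p\ll\epsilon^{-1/2}\ll p^2$ remains open. So do the Fourier bases of non-abelian groups.

## A Additional Material on the Subset Sum Problem

Write $\lambda^+=\max(\lambda,0)$ and $\lambda^-=\min(\lambda,0)$. Let $\lambda_1,\mu_1,\dots,\lambda_M,\mu_M$ be independent and uniform on $[-1,1]$.

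We use Lueker's theorem in the form given by Pensia et al. and restated as Lemma 2 of Ferbach et al. There is a constant $C_0\ge1$ such that, if $M\ge C_0\log(2/\xi)$, then with probability at least $1-\xi$ every $\alpha\in[-1,1]$ is within $\xi$ of a subset sum of the numbers $\lambda_q^+\mu_q$. The same holds for the numbers $\lambda_q^-\mu_q$.

The nonzero terms of these two families have disjoint indices, so we may take the union of the two subsets. Hence, with probability at least $1-2\xi$, every $\alpha\in[-1,1]$ admits a set $I$ with

$$\Big|\frac12\sum_{q\in I}\lambda_q\mu_q-\alpha\Big|\le\xi,\qquad\Big|\frac12\sum_{q\in I}|\lambda_q|\mu_q\Big|\le\xi. \tag{2}$$

We also use two Chernoff bounds for a sum $X$ of independent Bernoulli variables:

$$\Pr[X<M]\le e^{-M}\ \text{ if }\mathbb EX\ge8M,\qquad\Pr[X\ge a]\le2^{-a}\ \text{ if }a\ge6\,\mathbb EX. \tag{3}$$

## B Proof of the SLT in the Fourier Basis

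### B.1 Proof of Lemma 1

Let $T$ be translation by $t$, and put

$$A_\pm=(1\pm T)^\top(1\pm T)=2\pm(T+T^{-1}).$$

The spectral assumption gives $\|(1+T)y\|\le\eta\|y\|$ and $\|A_+y\|\le\eta^2\|y\|$, and likewise for $v$.

The triangle inequality gives two pointwise bounds:

$$\big|(1-T)|y|\big|\le|(1+T)y|,\qquad A_-|y|=2|y|-|Ty|-|T^{-1}y|\le|A_+y|.$$

The second implies $\big|A_-|y|\big|\le2|A_+y|-A_-|y|$. Pairing with $|v|$, and applying the first bound to both $y$ and $v$, we get

$$|\langle A_-|y|,v\rangle|\le2\langle|A_+y|,|v|\rangle-\langle(1-T)|y|,(1-T)|v|\rangle\le3\eta^2\|y\|\|v\|.$$

Also $|\langle A_+|y|,v\rangle|=|\langle|y|,A_+v\rangle|\le\eta^2\|y\|\|v\|$. Since $A_++A_-=4$, the lemma follows. ∎

### B.2 Approximation of a target layer

Consider a layer with $n$ inputs and $n'$ outputs. Set

$$\xi=\frac{\min(\epsilon,\delta)}{8nn'N},\qquad M=\lceil C_0\log(2/\xi)\rceil,\qquad s=\frac{\epsilon}{40nn'M}.$$

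We show that $CM\,\Pi_G(s)$ hidden channels per input suffice.

Each hidden channel is assigned to one input $p$, and its connections to other inputs are pruned. Output $r$ then has the form $\sum_ph_{rp}(x_p)$. Let $f_{rp}$ be the corresponding block of the target. Its coefficients lie in $[-1,1]$. By Cauchy–Schwarz, it suffices to prove

$$\|h_{rp}(x)-f_{rp}x\|\le\frac{\epsilon}{\sqrt{nn'}}\|x\|\quad\text{for all }r,p,x. \tag{4}$$

**Bands.** Suppose that we have deterministic sets $S_q\subset\Gamma$, one for each channel assigned to $p$, with these properties:

- Each channel is either *dedicated*, in which case $S_q$ is a singleton, or *banded*, in which case $S_q\subset S(t_q,\sqrt s)$ for some $t_q$.
- Each $\chi\in\Gamma$ lies in exactly $M$ of the sets, and these $M$ channels are all of the same kind.

In the first layer of channel $q$, keep only the coefficients of $P_\chi$ for $\chi\in S_q$. Now take an output $r$ and a basis element $b$ at frequency $\chi$. Apply (2) to the $M$ channels containing $\chi$, where $\lambda_q$ is the first-layer coefficient of $P_\chi$, $\mu_q$ is the second-layer coefficient of $b$, and $\alpha$ is the coefficient of $b$ in $f_{rp}$. Keep $\mu_q$ only for $q$ in the resulting set $I_b$. All $nn'N$ instances of (2) hold with probability at least $1-\delta/4$.

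We bound three contributions to (1).

- Since $bP_\chi=b$, the linear part is within $N\xi$ of $f_{rp}$ in operator norm.
- The dedicated channels contribute $\sum_b\big(\frac12\sum_{q\in I_b}|\lambda_q|\mu_q\big)\,b|P_\chi x|$ to the even part, where $b$ ranges over their basis elements. This has norm at most $N\xi\|x\|$.
- For the banded channels and any $v$, Lemma 1 and Cauchy–Schwarz give
$$\frac12\sum_q|\langle|W_qx|,U_q^\top v\rangle|\le s\sum_q\|P_{S_q}x\|\|P_{S_q}v\|\le sM\|x\|\|v\|.$$

The total is at most $(2N\xi+sM)\|x\|$, which proves (4). It remains to construct the sets.

*First term of $\Pi_G$.* Suppose that the order of $\chi$ is $2^j$ times an odd number, with $j\ge1$. Then $\chi^{2^{j-1}N_o}$ has order two. So if $g$ is uniform and $t=2^{j-1}N_og$, then $\chi\in S(t,0)$ with probability $\frac12$.

Draw $16M$ such elements for each $j\le\log_2N$. By (3) and $Ne^{-M}<1$, some outcome places every character of even order in at least $M$ bands. Fix this outcome, and assign each such character to exactly $M$ of its bands. Give $M$ dedicated channels to each remaining character. This uses at most $M(16\log_2N+N_o)$ channels.

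*Second term of $\Pi_G$.* Put $\eta=\sqrt s$. If $\chi$ has order $k$ and $t$ is uniform, then $\chi(t)$ is a uniform $k$-th root of unity.

If $k>2\pi/\eta$, the arc of length $2\eta$ centered at $-1$ contains at least $\lfloor k\eta/\pi\rfloor\ge k\eta/(2\pi)$ of these roots. If $k\le2\pi/\eta$ is even, the root $-1$ has probability $1/k\ge\eta/(2\pi)$. In both cases $\Pr[\chi\in S(t,\eta)]\ge\eta/(2\pi)$.

Draw $\lceil16\pi M/\eta\rceil$ elements and argue as before. The remaining characters need at most $M\,D_G(2\pi/\eta)$ dedicated channels.

**Pairs.** For the third term, put $K=\lceil1/s\rceil$ and divide $[-1,1]$ into $K$ equal intervals. Say that $a'$ *matches* $a$ if $-a'$ and $a$ lie in the same interval. Then $|a+a'|\le2s$. For a uniform $a'$, a match has probability $1/K$ whatever the value of $a$.

Assign $8MK^2$ pairs $(q,q')$ of hidden channels to each input. Let $b$ be a basis element at frequency $\chi$. A pair is *good for $(r,b)$* if its first-layer coefficients of $P_\chi$ match and its second-layer coefficients of $b$ toward output $r$ match. By (3), there are at least $M$ good pairs except with probability $e^{-M}\le\xi$. Select the first $M$.

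The selection is independent of the coefficients of the first members $q$. We may therefore apply (2) to these members, with $\alpha$ equal to half the target coefficient. Over all inputs, outputs and basis elements, the failure probability is at most $3nn'N\xi\le\delta$.

In both members of each selected pair, keep the first-layer coefficient of $P_\chi$. Keep their second-layer coefficients of $b$ toward $r$ if the pair belongs to the subset given by (2). Prune everything else.

Fix $p$ and $r$. The sum of $U_qW_q$ over first members is within $2N\xi$ of $f_{rp}$. Since $\sigma(y)-y=\sigma(-y)$, each pair satisfies

$$U_q\sigma(W_qx)+U_{q'}\sigma(W_{q'}x)-U_qW_qx=U_q\big[\sigma(-W_qx)-\sigma(W_{q'}x)\big]+(U_q+U_{q'})\sigma(W_{q'}x).$$

Let $S_q$ and $S'_q$ be the frequencies kept in $W_q$ and $U_q$. The inner product of the right side with any $v$ is at most $6s\|P_{S_q}x\|\|P_{S'_q}v\|$ in absolute value.

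Each frequency lies in at most $2n'M$ of the sets $S_q$ and at most $2M$ of the sets $S_q'$. By Cauchy–Schwarz, the total error is at most $(2N\xi+12sM\sqrt{n'})\|x\|$. This proves (4).

### B.3 Approximation of a target network

Apply §B.2 to each layer, with tolerance $\epsilon/(2l)$ and failure probability $\delta/l$. Since $\Pi_G$ is nonincreasing, the widths in Theorem 1 suffice.

For $\|x\|\le1$, let $e_i$ be the error after $i$ target layers. The target activations have norm at most one, and the target layers and $\sigma$ are $1$-Lipschitz. Hence

$$e_{i+1}\le e_i+\frac{\epsilon}{2l}(1+e_i),$$

and so $e_l\le e^{\epsilon/2}-1\le\epsilon$. ∎

## C Proof of the General Lower Bound

Write $G$ as the direct sum of a $2$-group and a group of order $N_o$. Functions that depend only on the second coordinate are preserved by multipliers and by $\sigma$. On these functions, our network is a random Fourier network for the odd factor. We may therefore assume that **$N$ is odd**.

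Suppose that $h$ $\epsilon$-approximates the identity. By positive homogeneity, $\|h(x)-x\|\le\epsilon\|x\|$ for all $x$. Considering $h(x)\mp h(-x)$, we obtain

$$\sum_q|u_q(\chi)w_q(\chi)|\ge1\quad\text{for all }\chi,\qquad\qquad\|h_{\rm ev}(x)\|\le2\epsilon\|x\|\quad\text{for all }x. \tag{5}$$

Discard channels with $w_q=0$. For multipliers, write $\|w\|_p^p=\mathbb E_\chi|w(\chi)|^p$, averaging over $\widehat G$. Call $q$ *broad* if $\|w_q\|_1\ge1/(8m)$. Define the real numbers

$$\rho_{qq'}(t)=\frac{\mathbb E_\chi\big[w_q(\chi)\overline{w_{q'}(\chi)}\chi(t)\big]}{\|w_q\|_2\|w_{q'}\|_2}.$$

### C.1 Correlations between different channels

> **Lemma 2.** Suppose $m\le cN/\log(2N)$. With probability at least $0.9$, the following holds for all masks: if $q$ is broad and $q'\ne q$, then $\rho_{qq'}(t)^2\le1-c/m^2$ for all $t$.

*Proof.* Fix $q\ne q'$, an element $t$, and an integer $k\in[N/(24m),N]$. Put $s=k/(200N)$. Under pruning, $w_{q'}(\chi)$ can take at most four values $z$. For $\chi\in\Gamma$, let $I_\chi$ be the set of $a\in\mathbb R$ such that, for one of these values $z$, at least one of the following holds:

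- the initial first-layer coefficient of $P_\chi$ in channel $q$ is within $s$ of $\operatorname{Re}(a\overline{\chi(t)}z)$;
- the initial first-layer coefficient of $J_\chi$ in channel $q$ is within $s$ of $\operatorname{Im}(a\overline{\chi(t)}z)$.

The sets $I_\chi$ are independent and do not depend on the mask. For fixed $a$, we have $\Pr[a\in I_\chi]\le8s$.

Each $I_\chi$ is a union of at most eight sets, each a compact interval or all of $\mathbb R$. So the number of sets $I_\chi$ containing $a$ is maximized at $a=0$ or at one of at most $8N$ left endpoints. Condition on the frequency that defines such an endpoint. The number of other sets containing it has mean at most $8sN=k/25$. By (3), this number is at least $k/4$ with probability at most $2^{-k/4}$. The same bound holds at $a=0$.

A union bound over all choices gives failure probability at most $9N^3m^2\,2^{-N/(96m)}\le0.1$. Outside this event, no $a$ lies in more than $k/4+1\le k/2$ of the sets.

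Now take any mask for which $q$ is broad. Let $k$ be the number of $\chi\in\Gamma$ with $w_q(\chi)\ne0$. Then $k\ge N/(24m)$ and $\|w_q\|_2^2\le4k/N$. For every $a$, at least $k/2$ of these characters satisfy $|w_q(\chi)-a\overline{\chi(t)}w_{q'}(\chi)|>s$. Therefore

$$1-\rho_{qq'}(t)^2=\min_{a\in\mathbb R}\frac{\mathbb E_\chi|w_q(\chi)-a\overline{\chi(t)}w_{q'}(\chi)|^2}{\|w_q\|_2^2}\ge\frac{s^2}8\ge\frac c{m^2}.\qquad∎$$

### C.2 Correlations within a channel

This step uses that $N$ is odd. For $0<\gamma\le\frac12$, set

$$T_q=\{t:\rho_{qq}(t)^2>1-\gamma^2\},\qquad H_q=\{\chi:\chi(t)=1\text{ for all }t\in T_q\}.$$

> **Lemma 3.** For every mask and every $q$, we have $\|w_q\mathbf 1_{H_q^c}\|_1\le C\gamma\log(1/\gamma)$.

*Proof.* Write $w=w_q$, and fix $t\in T_q$, of order $k$. Put $\theta(\chi)=|\operatorname{Im}\chi(t)|$. The number $\rho_{qq}(t)$ is the mean of $\operatorname{Re}\chi(t)$ under weights proportional to $|w|^2$. Jensen's inequality therefore gives

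$$\mathbb E_\chi\big[|w|^2\theta^2\big]\le\gamma^2\|w\|_2^2.$$

Since $k$ is odd, $\theta=0$ exactly when $\chi(t)=1$, and this has probability $1/k$. Moreover, doubling permutes the residues modulo $k$. So $\theta$ is distributed as $|\sin(\pi j/k)|$, with $j$ a uniform integer satisfying $|j|<k/2$.

From $|\sin(\pi j/k)|\ge2|j|/k$, the nonzero values of $\theta$ are at least $2/k$, and $\Pr[0<\theta\le s]\le s$ for all $s>0$. Integrating this tail bound gives

$$\mathbb E\big[\theta^{-2}\mathbf 1_{\theta>s}\big]\le\min(k,2/s).$$

We now argue as in the inequality of Carlson (1934). Let $B=\mathbb E[|w|\mathbf 1_{\theta>0}]$, so that $\|w\|_2^2\le2/k+\sqrt2B$. If $B>0$, take $s=B/(2\sqrt2)$. The region $0<\theta\le s$ contributes at most $B/2$ to $B$. Cauchy–Schwarz on the region $\theta>s$ yields

$$(B/2)^2\le\gamma^2\big(2/k+\sqrt2B\big)\min\big(k,4\sqrt2/B\big)\le10\gamma^2.$$

Thus $\mathbb E[|w|\mathbf 1_{\chi(t)\ne1}]\le7\gamma$ for each $t\in T_q$.

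Choose $t_1,t_2,\ldots\in T_q$, each outside the subgroup generated by its predecessors. Stop when this subgroup contains $T_q$, or after $r=\lceil\log_3(1/\gamma)\rceil$ steps. Let $H'$ be the set of characters equal to $1$ on all chosen elements. Then $\|w\mathbf 1_{(H')^c}\|_1\le7r\gamma$.

In the first case, $H'=H_q$. In the second case, $H'$ has density at most $3^{-r}\le\gamma$, so $\|w\|_1\le7r\gamma+\sqrt2\gamma$. Either case proves the lemma. ∎

### C.3 Proof of Theorem 2

Work on the event of Lemma 2, and suppose that some mask satisfies (5). Take $\gamma=c/(m\log(2m))$. For $c$ small enough, Lemma 2 gives $\rho_{qq'}^2\le1-\gamma^2$ for broad $q$ and $q'\ne q$, and Lemma 3 gives $\|w_q\mathbf 1_{H_q^c}\|_1\le1/(8m)$.

**The linear part.** Let $V(\chi)$ be the set of broad channels $q$ with $\chi\in H_q$. Put $a_q(\chi)=\|w_q\|_2\,u_q(\chi)$, so that $|a_q|\le2$.

Average the first inequality in (5) over $\chi$. The terms with $q\notin V(\chi)$ contribute at most $\sqrt2/8$. By Cauchy–Schwarz,

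$$\sum_{q\text{ broad}}\|w_q\|_2\|u_q\mathbf 1_{H_q}\|_2\ge\frac12.$$

A second application of Cauchy–Schwarz gives

$$\mathbb E_\chi\sum_{q\in V(\chi)}|a_q(\chi)|^2\ge\frac1{4m}. \tag{6}$$

**The even part.** Hermite expansions are a standard way to separate ReLU units; see, for example, Awasthi et al. (2021). Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials, and write $|z|=\sum_{j\text{ even}}c_j\mathrm{He}_j(z)$.

For jointly Gaussian standard variables $Z,Z'$ with correlation $\rho$, we have $\mathbb E\,\mathrm{He}_j(Z)\mathrm{He}_{j'}(Z')=\mathbf 1_{j=j'}\rho^j$. The arc-cosine kernel formula (Cho and Saul, 2009) gives

$$\sum_jc_j^2\rho^j=\mathbb E|Z||Z'|=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$

The second derivative of the right side is $\frac2\pi(1-\rho^2)^{-1/2}$. Hence $c_j^2\ge cj^{-5/2}$ for even $j\ge2$.

Let the values $x(g)$ be independent standard Gaussians, so that $\mathbb E\|x\|^2=1$. The variables $W_qx(g)/\|w_q\|_2$ are standard Gaussians. Those indexed by $(q,g+t)$ and $(q',g)$ have correlation $\rho_{qq'}(t)$. By Parseval's identity,

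$$\mathbb E\|h_{\rm ev}(x)\|^2=\sum_{j\text{ even}}c_j^2\ \mathbb E_\chi\sum_{q,q'}a_q(\chi)\overline{a_{q'}(\chi)}\,K^j_{qq'}(\chi),\qquad K^j_{qq'}(\chi)=\sum_t\rho_{qq'}(t)^j\,\overline{\chi(t)}. \tag{7}$$

Each matrix $K^j(\chi)$ is positive semidefinite. Indeed, it is the Gram matrix of the Fourier coefficients at $\chi$ of the random functions $\sqrt N\,\mathrm{He}_j(W_qx/\|w_q\|_2)$.

For broad $q$ and any $q'$, Parseval also gives

$$\sum_t\rho_{qq'}(t)^2=\frac{\mathbb E_\chi|w_q|^2|w_{q'}|^2}{\|w_q\|_2^2\|w_{q'}\|_2^2}\le\frac2{\|w_q\|_2^2}\le128m^2.$$

For even $j\ge2$, put $\Delta_j=128m^2(1-\gamma^2)^{(j-2)/2}$. Let $q\in V(\chi)$.

- For $q'\ne q$, Lemma 2 gives $|K^j_{qq'}(\chi)|\le\Delta_j$.
- In $K^j_{qq}(\chi)$, the terms with $t\in T_q$ are nonnegative, because $\chi(t)=1$ and $j$ is even. The term $t=0$ equals one. So $K^j_{qq}(\chi)\ge1-\Delta_j$.

In (7), the terms with both $q$ and $q'$ outside $V(\chi)$ have a nonnegative sum. By (6), the factor multiplying $c_j^2$ is therefore at least

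$$\frac{1-\Delta_j}{4m}-8m^2\Delta_j\ \ge\ \frac1{8m}\qquad\text{for even }j\ge j_0:=C\gamma^{-2}\log(2m).$$

The factors with smaller $j$ are nonnegative. Combining this with (5),

$$4\epsilon^2\ge\mathbb E\|h_{\rm ev}(x)\|^2\ge\frac{c\,j_0^{-3/2}}m\ge\frac{c}{m^4\log^{9/2}(2m)}.$$

Hence $m\ge c\,\epsilon^{-1/2}\log^{-9/8}(1/\epsilon)$. This contradicts the hypothesis of Theorem 2 once its constant is small enough. ∎

## D Proof of the Lower Bound for $\mathbb Z_3^d$

### D.1 Isolating breakpoints

Fix a smooth probability density $\phi$ supported in $[1,2]$. For $\omega\ge1$ and $0\le\theta<\pi/2$, define

$$k_\omega(\theta)=\cos\theta\int\phi(\xi)\,e^{-\xi^2\omega^2\tan^2\theta/2}\,d\xi,$$

and set $k_\omega(\pi/2)=0$. Then $k_\omega(0)=1$ and

$$\cos\theta\;e^{-2\omega^2\tan^2\theta}\le k_\omega(\theta)\le e^{-\omega^2\theta^2/2}.$$

> **Lemma 4.** Let $F(z)=\sum_\nu a_\nu|\langle v_\nu,z\rangle|$ be a finite sum on Euclidean $\mathbb R^D$, with vector coefficients $a_\nu$ and $v_\nu\ne0$. Suppose that $\|F(z)\|\le\epsilon'\|z\|$ for all $z$. Let $\mathbf e$ be a unit vector, and let $\theta_\nu\in[0,\pi/2]$ be the angle between the lines $\mathbb Rv_\nu$ and $\mathbb R\mathbf e$. Then for every $\omega\ge1$,
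> $$\Big\|\sum_\nu k_\omega(\theta_\nu)\|v_\nu\|a_\nu\Big\|\le C\epsilon'\omega\sqrt D.$$

*Proof.* Let $Z$ be a standard Gaussian vector in $\mathbf e^\perp$, and put $\Phi(t)=\mathbb EF(t\mathbf e+Z)$. Then $\|\Phi(t)\|\le\epsilon'(|t|+\sqrt D)$. With $Z_1$ a standard scalar Gaussian,

$$\Phi(t)=\sum_\nu\|v_\nu\|a_\nu\,\mathbb E|t\cos\theta_\nu+Z_1\sin\theta_\nu|.$$

The distributional second derivative of the last expectation is $2\cos\theta_\nu$ times the law of $Z_1\tan\theta_\nu$. It is zero if $\theta_\nu=\pi/2$.

The function $\psi(t)=\int\phi(\xi)\cos(\xi t)\,d\xi$ is a Schwartz function. Integrating by parts twice,

$$\int\Phi(t)\,\omega^2\psi''(\omega t)\,dt=2\sum_\nu k_\omega(\theta_\nu)\|v_\nu\|a_\nu.$$

The left side has norm at most $C\epsilon'(1+\omega\sqrt D)$. ∎

### D.2 A channel rarely serves a given tuple

The hypothesis of Theorem 3 lets us assume that $R$ is large and $m\le R$. By increasing $\epsilon$, we may also assume that $\epsilon^2=1/R$. Then $N\epsilon^2\ge1$.

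Put $r=\lceil\sqrt{\log R}\rceil$. Write $A\lessapprox B$ if $A\le e^{Cr}B$ for an absolute constant $C$. This notation absorbs fixed powers of $3^r$, of $r$, and of $R^{1/r}$.

A *type* is a triple $(q,\beta,\kappa)$, where $q$ is a channel and $\beta,\kappa$ are powers of two in $[R^{-2},2]$. Under a given mask, $\chi\in\Gamma$ has this type if

$$\beta/2<|w_q(\chi)|\le\beta\qquad\text{and}\qquad\kappa/2<|u_q(\chi)|\le\kappa.$$

> **Lemma 5.** Fix a type $(q,\beta,\kappa)$, and fix $\chi_1,\dots,\chi_r\in\Gamma$ that are linearly independent over $\mathbb F_3$. The probability that some mask satisfies (5) and gives every $\chi_i$ this type is at most
> $$\big(e^{Cr}\epsilon^2/(\beta\kappa)\big)^r.$$

*Proof.* Suppose that such a mask exists.

**Restriction.** Regard $\mathbb C^r$ as $\mathbb R^{2r}$. For $z\in\mathbb C^r$, take $x=\operatorname{Re}\sum_i\bar z_i\chi_i$ and let

$$F(z)=3^r\big(\widehat{h_{\rm ev}(x)}(\chi_i)\big)_{i\le r}.$$

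By (5), $\|F(z)\|\le2\cdot3^r\epsilon\|z\|$. By linear independence, $(\chi_i(g))_i$ is uniform over all $r$-tuples $\zeta$ of cube roots of unity. Hence $F$ has the form in Lemma 4, with indices $\nu=(q',\zeta)$ and

$$v_\nu=\big(\zeta_iw_{q'}(\chi_i)\big)_i,\qquad a_\nu=\big(\bar\zeta_iu_{q'}(\chi_i)\big)_i.$$

These vectors have norm at most $\sqrt{2r}$. Discard indices with $v_\nu=0$. Denote the index $(q,(1,\dots,1))$ by $0$, and put $\mathbf e=v_0/\|v_0\|$. Every coordinate of $\mathbf e$ has modulus at least $1/(2\sqrt r)$.

**Near indices.** Call $\nu$ *near* if $\theta_\nu<\theta_*:=1/(8\sqrt r)$. For a near index, $v_\nu/\|v_\nu\|$ is within $\theta_*$ of $\pm\mathbf e$. So each coordinate of $v_\nu$ is nonzero, and its argument is within $\pi/12$ of that of the corresponding coordinate of $\mathbf e$, modulo $\pi$. Distinct cube roots of unity differ in argument by $\pi/3$ modulo $\pi$. Therefore distinct near indices belong to distinct channels.

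Among the near indices other than $0$, label the two with smallest angles $1$ and $2$, so that $\theta_1\le\theta_2$. If either does not exist, set its angle to $\theta_*$.

Apply Lemma 4 with $\omega=2r/\theta$, for $0<\theta\le\theta_*$. The indices with angle at least $\theta$ contribute at most $m3^r\cdot2r\,e^{-2r^2}\lessapprox\epsilon$. Taking $\theta=\theta_1$ gives

$$\beta\kappa\,\theta_1\lessapprox\epsilon, \tag{8}$$

which is also true if $\theta_1=0$. If index $1$ exists and $\theta_2>0$, taking $\theta=\theta_2$ gives

$$\Big\|\,\|v_0\|a_0+k_{2r/\theta_2}(\theta_1)\|v_1\|a_1\Big\|\lessapprox\epsilon/\theta_2. \tag{9}$$

**Small balls.** We list several vectors, each with all coordinates nonzero, together with a ball containing each of them.

- The vectors $v_0$ and $a_0$ lie within $\sqrt r\beta$ and $\sqrt r\kappa$ of the origin.
- For each existing index $\nu\in\{1,2\}$, the vector $v_\nu$ lies within $\|v_\nu\|\theta_\nu$ of its projection onto $\mathbb Rv_0$.

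We claim that, after possibly adding $a_1$ to the list, the product of the radii is $\lessapprox\epsilon^2/(\beta\kappa)$.

*Case A: $\theta_1\ge\theta_2/r$, or $a_1$ has a zero coordinate.* The first alternative includes the cases where index $1$ does not exist or $\theta_2=0$. Under that alternative, (8) gives $\beta\kappa\theta_2\lessapprox\epsilon$. Otherwise, the same bound follows from (9) at the zero coordinate. Since $1\lessapprox\theta_*$, the product of the radii is

$$\lessapprox\beta\kappa\,\theta_1\theta_2\le\beta\kappa\,\theta_2^2\lessapprox\epsilon^2/(\beta\kappa).$$

*Case B: $\theta_1<\theta_2/r$, and $a_1$ has no zero coordinate.* Here $k_{2r/\theta_2}(\theta_1)\ge c$. By (9), the distance from $a_1$ to its projection onto $\mathbb Ra_0$ is $\lessapprox\epsilon/(\theta_2\|v_1\|)$. Add $a_1$ to the list, with this distance as its radius. By (8), the product of the radii is

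$$\lessapprox\beta\kappa\cdot\|v_1\|\theta_1\cdot\theta_2\cdot\frac{\epsilon}{\theta_2\|v_1\|}\lessapprox\epsilon^2.$$

Since $\beta\kappa\le4$, the claim follows.

**Union bound.** Each center is zero or a real multiple of $v_0/\|v_0\|$ or $a_0/\|a_0\|$. These real multipliers and all radii have absolute value at most $2\sqrt r$. Round the multipliers to multiples of $1/R$. Then enlarge each radius by at most $2/R$, to a multiple of $1/R$, so that each ball still contains its vector. Since $\epsilon^2=1/R$, the product of the radii remains $\lessapprox\epsilon^2/(\beta\kappa)$.

A *description* records which vectors are listed, their indices, their masks at the $r$ frequencies, and the rounded numbers. There are at most

$$C\,m^2\,9^r\,4^{5r}(CrR)^8\le R^C$$

descriptions.

Fix a description, and reveal its vectors in the listed order. They involve disjoint sets of random coefficients, and each center is determined by earlier vectors. Each coordinate of a listed vector contains at least one retained coefficient. If the radius is $s$, this coefficient must fall in a prescribed interval of length $2s$, which has probability at most $s$.

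The description therefore holds with probability at most the $r$-th power of the product of its radii. Summing over the descriptions that satisfy the claim, and using $R\le e^{r^2}$, proves the lemma. ∎

### D.3 Proof of Theorem 3

There are $O(m\log^2R)\le R^2$ types. By Markov's inequality, the following holds with probability at least $0.9$. For every type, the event of Lemma 5 occurs for at most

$$10R^2N^r\big(e^{Cr}\epsilon^2/(\beta\kappa)\big)^r$$

independent tuples.

On this event, take any mask that satisfies (5). Let $A\subset\Gamma$ be the set of characters of a given type. If $|A|\ge2\cdot3^r$, then $A$ contains at least $(|A|/2)^r$ independent tuples, because each successive choice excludes at most $3^r$ characters. Hence $|A|\lessapprox1+N\epsilon^2/(\beta\kappa)$ in all cases. Since $N\epsilon^2\ge1$, this gives $\beta\kappa|A|\lessapprox N\epsilon^2$.

Finally, sum the first inequality in (5) over $\Gamma$. A pair $(q,\chi)$ that has no type contributes at most $\sqrt2R^{-2}$. Thus

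$$\frac N2\le\sum_{\chi\in\Gamma}\sum_q|u_q(\chi)w_q(\chi)|\le\sum_{\text{types}}\beta\kappa|A|+\sqrt2\,NmR^{-2}\lessapprox mN\epsilon^2.$$

It follows that $m\ge Re^{-Cr}$. This contradicts the hypothesis of Theorem 3 once its constant is large enough. ∎
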